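# A Truncated Levenberg-Marquardt Method with Correction: Local R-Order 2+√2 under a Tame Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Levenberg-Marquardt (LM) methods with one Jacobian and two function values per iteration are known to converge cubically under the local error bound condition. We raise the order and weaken the condition. Our method evaluates the Jacobian at a predicted point, computes correction steps, and truncates every step adaptively. Near a solution it uses one Jacobian, one factorization and $m\ge2$ function values per iteration. We assume a locally Lipschitz Jacobian and a tame error bound, which may lose a fixed number of derivatives; an upper bound for this loss must be known. From smooth starting points close to a solution, the method has R-order at least $\rho_m=\big(m+2+\sqrt{(m+2)^2-8}\big)/2>m+1$ and Q-order at least $m+1$. In particular, $\rho_2=2+\sqrt2$. The tame error bound includes the local error bound in $\mathbb R^n$, and it holds for some operator equations that satisfy no Hölderian error bound. We also give a problem on which our method has this order while the usual cubic LM methods converge at best sublinearly.

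**Key words:** *nonlinear equations, Levenberg-Marquardt method, correction step, error bound, loss of derivatives, order of convergence*

**Mathematics Subject Classification:** *65H10, 65J15, 90C30*

## 1 Introduction

We study the system of nonlinear equations
$$F(x)=0,\tag{1.1}$$
where $F:\mathcal X\to\mathcal Y$ is continuously differentiable, $\mathcal X$ is $\mathbb R^n$ or the space of square-summable sequences ($n=\infty$), and $\mathcal Y$ is a real Hilbert space. The solution set is denoted by $X^*$, the Jacobian by $J(x)$ and its adjoint by $J(x)^T$. We write $F_k=F(x_k)$ and $J_k=J(x_k)$.

The Levenberg-Marquardt (LM) method takes the step
$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k .$$
For $\lambda_k=\|F_k\|^2$, Yamashita and Fukushima [19] proved quadratic convergence under the local error bound condition
$$\|F(x)\|\ge c\,\mathrm{dist}(x,X^*)\quad\text{for all $x$ near }x^*\in X^*.\tag{1.2}$$
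Fan and Yuan [7] extended this to $\lambda_k=\|F_k\|^\delta$ with $\delta\in[1,2]$.

Higher orders come from reusing the Jacobian. Under (1.2), Fan obtained order 3 with two function values per Jacobian [4, 6] and order $m+1$ with $m$ function values [5]; see also [9]. To our knowledge, $m+1$ is the best published order for this budget under (1.2). Fan and Zeng [8] introduced a correction step that needs no new function value. Huang and Ma [10] combined the two-step method with this correction and a nonmonotone LM parameter. Their main result, [10, Theorem 4.5], asserts order 3 under (1.2). It requires a restriction on the memory of the parameter, as Remark 2.3 shows.

Condition (1.2) fails when the linearized equation loses derivatives, as it does in problems with small divisors. For discretizations of such problems, the constant $c$ can tend to zero as $n$ grows. The usual replacement is a Hölderian error bound, for which the proved orders are lower [1, 20]. In infinite dimensions, the LM analyses under Hölder stability in [11, 12] give linear or sublinear rates. This raises the question whether an LM method can keep, or even exceed, the order $m+1$ when the error bound loses derivatives.

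We answer the question affirmatively. The contributions are as follows.

- We replace (1.2) by a tame error bound, defined in Section 4. Given a locally Lipschitz Jacobian, an upper bound for the loss and a smooth starting point near a solution, Algorithm 2.1 has Q-order at least $m+1$ and R-order at least
$$\rho_m=\tfrac12\Big(m+2+\sqrt{(m+2)^2-8}\Big)\in(m+1,m+2),\qquad m\ge2.\tag{1.3}$$
These orders do not depend on the loss (Theorem 4.6). The Jacobian need not be injective or surjective, and its range need not be closed.
- If the bound holds for just one sufficiently large smoothness index $s$, both orders are attained up to $O(1/s)$. The radius of convergence and the estimates depend on $n$ only through the constants in the assumptions.
- In the setting of [10], two function values per Jacobian give cubic convergence together with R-order at least $2+\sqrt2$ (Corollary 4.7). The price is nine solves with factorized matrices per iteration instead of three.
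- We give a linear problem with a tame error bound on which the method of [10] converges at best sublinearly (Proposition 5.1).

Several ingredients come from earlier work. Comparing an LM step with the vector to a nearby solution is the argument of [19], and the correction step is that of [8]. Evaluating the derivative at a point predicted with the previous derivative is due to King [14] and Werner [17, 18], who treat nonsingular equations. Overcoming a loss of derivatives by smoothing and fast iteration is the idea of Nash [16] and Moser [15]. Projections serve as smoothing operators in [2, 3], and Jerome [13] ties the discretization level to the residual. These schemes are built on an exact or approximate inverse of the linearization. Here an error bound suffices, and the levels are selected by a discrepancy-type test designed to lose no order.

Section 2 describes the method, and Section 3 proves global convergence. Section 4 establishes the local rate. Section 5 contains examples, and Section 6 concludes.

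## 2 Truncated Levenberg-Marquardt Method with Correction

Let $x(j)$ be the $j$th coordinate of $x$. Fix weights $1=\omega_1\le\omega_2\le\cdots$ and put
$$\|x\|_s=\Big(\sum_j\omega_j^{2s}x(j)^2\Big)^{1/2},\qquad M_s(x)=1+\|x\|_s .$$
Thus $\|\cdot\|_0=\|\cdot\|$. If the coordinates are Fourier coefficients and the weights are frequencies, these are Sobolev norms.

For $\theta\ge1$, let $P_\theta$ be the orthogonal projection onto $V_\theta=\{x:\ x(j)=0\text{ whenever }\omega_j>\theta\}$. For $h\in V_\theta$, $s>0$ and $0\le t\le s$, we have
$$\|h\|_s\le\theta^s\|h\|,\qquad\|x-P_\theta x\|\le\theta^{-s}\|x\|_s,\qquad\|x\|_t\le\|x\|^{1-t/s}\|x\|_s^{t/s}.\tag{2.1}$$

Given a point $w$, a parameter $\lambda>0$ and $r\in\mathcal Y$, define
$$\varphi_\theta(r)=\min_{d\in V_\theta}\big(\|r+J(w)d\|^2+\lambda\|d\|^2\big)^{1/2},\tag{2.2}$$
and let $d_\theta(r)$ be the minimizer.

Write $\epsilon_k=\|F_k\|$. The $k$th iteration consists of *stages*. A stage $S(z_0;y,w,\lambda)$ starts at $z_0$ and uses only $F(y)$ and $J(w)$. Put
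$$\mathcal N(z)=\|z-y\|\,\big(\|z-w\|+\|y-w\|\big).$$
For $i=0,1,2$, the stage sets $r_i=F(y)+J(w)(z_i-y)$ and finds the smallest $\theta\in\{1,2,4,\dots\}$ with
$$\varphi_\theta(r_i)\le\theta^a\Big(\sqrt\lambda\,\|r_i\|+\mathcal N(z_i)+\epsilon_k^{2m}\Big),\tag{2.3}$$
where $a>0$ is a parameter. It then sets $d_i=d_\theta(r_i)$ and $z_{i+1}=z_i+d_i$. The output is $z_3$.

We call each of these three updates a *solve*, and its $\theta$ the *level* of the solve. A level exists because $\varphi_\theta(r_i)\le\|r_i\|$.

**Algorithm 2.1.** (Truncated LM method with correction)

**Step 1** Choose $x_0\in\mathcal X$, an integer $m\ge2$, $a>0$ and $0<\mu\le\bar\mu$. Set $k=0$.

**Step 2** If $F_k=0$, stop. Otherwise choose any $\mu_k\in[\mu,\bar\mu]$ and set $\lambda_k=\mu_k\epsilon_k$.

**Step 3** If $k\ge1$ and
$$\Delta_k:=\|x_k-w_{k-1}\|\le\sqrt{\lambda_{k-1}},\qquad\epsilon_{k-1}^{m+4}\le\epsilon_k,\tag{2.4}$$
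compute the prediction $w_k=S(x_k;x_k,w_{k-1},\lambda_{k-1})$. Otherwise set $w_k=x_k$.

**Step 4** Evaluate $J(w_k)$ and compute
$$y_1=S(w_k;x_k,w_k,\lambda_k),\qquad y_{j+1}=S(y_j;y_j,w_k,\lambda_k),\quad j=1,\dots,m-1.$$

**Step 5** If $\|F(y_m)\|\le\epsilon_k/2$, call the iteration *successful*, set $x_{k+1}=y_m$ and go to Step 7.

**Step 6** Compute $g_k=J_k^TF_k$, and stop if $g_k=0$. Take the smallest $\theta\in\{1,2,4,\dots\}$ with $\|P_\theta g_k\|\ge\|g_k\|/2$. Let $d=d_\theta(F_k)$, with $w=x_k$ and $\lambda=\lambda_k$ in (2.2). Set $x_{k+1}=x_k+td$, where $t$ is the largest of $1,\frac12,\frac14,\dots$ satisfying
$$\|F(x_k+td)\|^2\le\epsilon_k^2+t\langle g_k,d\rangle.\tag{2.5}$$

**Step 7** Increase $k$ by one and return to Step 2.

The vector $d$ in Step 6 is a descent direction. Hence the algorithm is well defined and $\{\epsilon_k\}$ is decreasing.

**Remark 2.2.** A successful iteration evaluates $J(w_k)$ and $F(y_1),\dots,F(y_m)$. It does not evaluate $F$ at the predicted point.

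One factorization serves all levels. If $J(w)^TJ(w)+\lambda I=LL^T$ is the Cholesky factorization and $Lv=J(w)^Tr$, then
$$\varphi_\theta(r)^2=\|r\|^2-\|P_\theta v\|^2,$$
and $d_\theta(r)$ follows by back substitution with a leading block of $L$. If $n=\infty$ and $\omega_j\to\infty$, only a finite leading block is needed.

If all weights equal 1, nothing is truncated and (2.3) can be omitted. A stage is then an LM step followed by two correction steps $d_{i+1}=\lambda(J(w)^TJ(w)+\lambda I)^{-1}d_i$.

**Remark 2.3.** The nonmonotone parameter of [10] can be used in Step 2 after clipping it to $[\mu\epsilon_k,\bar\mu\epsilon_k]$. Some such restriction is necessary. Apply [10, Algorithm 2.1] to $F(x)=x$ on $\mathbb R$, with $0<x_0<1$, positive averaging weights and full memory of length $N\ge3$. Every step is accepted, and for $k\ge N$,
$$x_{k+1}=\Big(\frac{\lambda_k}{1+\lambda_k}\Big)^3x_k,\qquad\lambda_k\ge c\,x_{k-N+1}^\delta\ge c\,x_{k-2}^2$$
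with a constant $c>0$. Hence $u_k=-\log x_k$ satisfies $u_{k+1}\le u_k+6u_{k-2}+O(1)$. Since $(9/4)^3>(9/4)^2+6$, we get $u_k=O((9/4)^k)$, which excludes cubic convergence. The estimate $\lambda_k=O(\|F_k\|^\delta)$ used in [10, (4.29)] fails here.

## 3 Global Convergence of Algorithm 2.1

This section uses the following assumption. Bounded level sets are not required.

**Assumption 3.1.** There are $L_1,L_2>0$ such that $\|J(x)-J(y)\|\le L_1\|x-y\|$ and $\|J(x)\|\le L_2$ for all $x,y\in\mathcal X$.

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 2.1 either stops at a point with $J_k^TF_k=0$ or satisfies $\sum_k\|J_k^TF_k\|^2<\infty$.*

*Proof.* In a successful iteration,
$$\epsilon_k^2-\epsilon_{k+1}^2\ge\tfrac34\epsilon_k^2\ge\frac{3\|J_k^TF_k\|^2}{4L_2^2}.$$

In Step 6, put $D=-\langle g_k,d\rangle$. The normal equations on $V_\theta$ give
$$D=\|J_kd\|^2+\lambda_k\|d\|^2\ge\frac{\|P_\theta g_k\|^2}{L_2^2+\lambda_k}\ge\frac{\|g_k\|^2}{4(L_2^2+\bar\mu\epsilon_0)}.$$
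For $t\in(0,1]$ we have $\|F_k+tJ_kd\|^2\le\epsilon_k^2-2tD+t^2D$. Taking $t=1$ shows that $D\le\epsilon_k^2$. Since $\|d\|^2\le D/(\mu\epsilon_k)$, it follows that
$$\|F(x_k+td)\|^2\le\Big(\|F_k+tJ_kd\|+\tfrac12L_1t^2\|d\|^2\Big)^2\le\epsilon_k^2-2tD+Kt^2D,$$
where $K=(1+L_1/(2\mu))^2$. Thus (2.5) holds for $t\le1/K$, and $\epsilon_k^2-\epsilon_{k+1}^2\ge D/(2K)$. Summing over $k$ proves the theorem. □

## 4 Local Convergence Rate of Algorithm 2.1

A positive sequence $e_k\to0$ has *R-order at least* $\rho$ if $\liminf|\log e_k|^{1/k}\ge\rho$. It has *Q-order at least* $\rho$ if $\liminf\log e_{k+1}/\log e_k\ge\rho$. The latter is slightly weaker than $e_{k+1}=O(e_k^\rho)$.

Fix $x^*\in X^*$, $b>0$ and $\ell\ge0$. The next assumption is in force throughout this section.

**Assumption 4.1.** The inequalities of Assumption 3.1 hold on $B=\{x:\|x-x^*\|\le2b\}$, and the parameter $a$ satisfies $a>\ell$.

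For $s>\ell$ we consider the following condition.

**(EB$_s$)** We have $\|x^*\|_s<\infty$, and there is $c_s>0$ such that every $x$ with $\|x-x^*\|_\ell\le b$ and $\|x\|_s<\infty$ admits a point $\bar x\in X^*$ with
$$\|\bar x-x\|\le c_s\|F(x)\|^{1-\ell/s}M_s(x)^{\ell/s},\qquad\|\bar x-x\|_{s-\ell}\le c_sM_s(x).\tag{4.1}$$

We say that $F$ satisfies a *tame error bound with loss $\ell$* if (EB$_s$) holds for arbitrarily large $s$. The constants $c_s$ may grow arbitrarily fast.

For $n<\infty$ and $\ell=0$, this is exactly (1.2). To interpret the case $\ell>0$, suppose that $\mathcal Y$ carries similar norms and that $\|F(x)\|_s\le CM_s(x)$. Then the first inequality in (4.1) follows by interpolation from $\|\bar x-x\|\le C\|F(x)\|_\ell$, an error bound that needs $\ell$ more derivatives of the residual. The second allows $\bar x$ to have $\ell$ fewer derivatives than $x$.

Below, "small" means below a threshold that depends only on the parameters of the algorithm and on the constants in the hypotheses. No threshold depends otherwise on $n$ or on the weights.

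### 4.1 Properties of the steps

We first estimate the steps in terms of an upper bound $T\ge1$ for the levels. The error bound is not used in this subsection. We write $A\lesssim A'$ if $A\le CT^cA'$, where $c$ depends only on $m,a$, and $C$ only on $m,a,\mu,\bar\mu,L_1,L_2$.

Integrating $J$ along the segment from $y$ to $z$ gives
$$\|F(z)-F(y)-J(w)(z-y)\|\le L_1\mathcal N(z),\qquad w,y,z\in B.\tag{4.2}$$

**Lemma 4.1.** *Consider a stage $S(z_0;y,w,\lambda)$ with $z_0,y,w\in B$ and $\kappa:=\sqrt\lambda\le1$. Let $0<\sigma\le\min\{\xi,\zeta\}$ satisfy*
$$\|F(z_0)\|\lesssim\sigma,\quad\|z_0-y\|\lesssim\xi,\quad\|z_0-w\|+\|y-w\|\lesssim\zeta,\quad\epsilon_k^{2m}\le\xi\zeta\lesssim\kappa\sigma .$$
*If the first $i\le3$ levels are at most $T$, then $\sum_{j<i}\|d_j\|\lesssim\sigma$. If this holds with $i=3$ and $z_3\in B$, then $\|F(z_3)\|\lesssim\kappa^3\sigma+\xi\zeta$.*

*Proof.* Define $r_3$ by the same formula as $r_0,r_1,r_2$. We show by induction that
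$$\sum_{j<i}\|d_j\|\lesssim\sigma,\qquad\mathcal N(z_i)\lesssim\xi\zeta,\qquad\|r_i\|\lesssim\kappa^i\sigma+\xi\zeta .$$
For $i=0$ this follows from the hypotheses and (4.2). If it holds for $i$ and the next level is at most $T$, then (2.2) and (2.3) give
$$\max\{\|r_{i+1}\|,\kappa\|d_i\|\}\le T^a\big(\kappa\|r_i\|+\mathcal N(z_i)+\epsilon_k^{2m}\big)\lesssim\kappa^{i+1}\sigma+\xi\zeta .$$
Since $\xi\zeta\lesssim\kappa\sigma$, we obtain $\|d_i\|\lesssim\sigma$. Hence $\mathcal N(z_{i+1})\lesssim(\xi+\sigma)(\zeta+\sigma)\lesssim\xi\zeta$, which completes the induction. The bound on $F(z_3)$ follows from (4.2). □

The accuracy of the prediction is measured by
$$\beta_k=\begin{cases}\epsilon_k\max\{\Delta_k,\ \epsilon_{k-1}^{3/2},\ \epsilon_k^{1/2}\},&\text{if $k\ge1$ and (2.4) holds},\\ \epsilon_k,&\text{otherwise}.\end{cases}$$
Let $\epsilon_k$ be small, and let $\lambda$ be the parameter of any stage of iteration $k$. By (2.4) and the monotonicity of $\{\epsilon_k\}$,
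$$\epsilon_k^{3/2}\le\beta_k\le\epsilon_k,\qquad\mu\epsilon_k\le\lambda\le\bar\mu\,\epsilon_k^{1/(m+4)}\le1.\tag{4.3}$$

Steps 3 and 4 make at most $p:=3(m+1)$ solves. The first starts at $x_k$, and each of the others starts where the preceding one ended.

**Lemma 4.2.** *There are $c_0\ge0$, depending only on $m$ and $a$, and a constant $C_0$ with the following property. Let $\|x_k-x^*\|\le b/2$, let $\epsilon_k$ be small, and let $C_0T^{c_0}\epsilon_k\le b$.*

*(1) If the first $i$ solves of iteration $k$ have levels at most $T$, then the sum of their step lengths is at most $C_0T^{c_0}\epsilon_k$.*

*(2) If all levels in Steps 3 and 4 are at most $T$, then*
$$\|F(y_m)\|\le C_0T^{c_0}\epsilon_k^2\beta_k^{m-1},\qquad\|y_m-w_k\|\le C_0T^{c_0}\beta_k .$$

*Proof.* Write $\epsilon=\epsilon_k$ and $\beta=\beta_k$. We apply Lemma 4.1 to the stages in turn, using (4.3).

*Step 3.* Suppose that the prediction is computed. Then $w_{k-1}\in B$ by (2.4) and (4.3). Take $\sigma=\xi=\epsilon$ and $\zeta=\Delta_k+\epsilon\lesssim\sqrt{\lambda_{k-1}}$. We obtain
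$$\|w_k-x_k\|\lesssim\epsilon,\qquad\|F(w_k)\|\lesssim\epsilon\big(\epsilon_{k-1}^{3/2}+\Delta_k+\epsilon\big)\lesssim\beta .$$
If the prediction is skipped, the bounds $\|w_k-x_k\|\lesssim\epsilon$ and $\|F(w_k)\|\lesssim\beta$ are trivial.

*First stage of Step 4.* Take $\sigma=\beta$ and $\xi=\zeta=\epsilon$. This is allowed because $\epsilon^2\le\epsilon^{1/2}\beta\lesssim\sqrt{\lambda_k}\,\beta$. We obtain
$$\|y_1-w_k\|\lesssim\beta,\qquad\|F(y_1)\|\lesssim\epsilon^{3/2}\beta+\epsilon^2\lesssim\epsilon^2 .$$

*Remaining stages.* Let $1\le j<m$, and suppose that $\|y_j-w_k\|\lesssim\beta$ and $\|F(y_j)\|\lesssim\epsilon^2\beta^{j-1}$. Take $\sigma=\xi=\epsilon^2\beta^{j-1}$ and $\zeta=\beta$. This is allowed because $\epsilon^2\le\beta\lesssim\sqrt{\lambda_k}$. We obtain
$$\|y_{j+1}-w_k\|\lesssim\beta+\sigma\lesssim\beta,\qquad\|F(y_{j+1})\|\lesssim\sigma(\epsilon^{3/2}+\beta)\lesssim\epsilon^2\beta^j .$$

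In every stage $\sigma\le\epsilon$, which gives (1). Lemma 4.1 is applied at most $m+1$ times, so one pair $(C_0,c_0)$ covers all the estimates. Finally, each step length is bounded before (4.2) is used at the new point, and $C_0T^{c_0}\epsilon\le b$ then places that point in $B$. □

### 4.2 Bounds for the truncation levels

Put $c_1=c_0+a+1$ and $s_0=2p(2m+1)c_1$. Both numbers depend only on $m$ and $a$. The next lemma is the only place where the error bound is used.

**Lemma 4.3.** *Let (EB$_s$) hold. There is a constant $T_*$ with the following property. Let $\|x_k-x^*\|_\ell\le b/2$ and $\|x_k\|_s<\infty$, and let $\epsilon_k$ be small. Let $T\ge T_*$ be a power of two with $T^{c_1}\le\epsilon_k^{-1/4}$. Consider a solve of iteration $k$ that starts at $z$, and suppose that the earlier solves of this iteration have levels at most $T$. Its level is then at most $T$ in each of the following cases:*

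*(i) $T^{-s}M_s(z)\le\epsilon_k^{2m}$;*

*(ii) $\ell=0$ and $V_T=\mathcal X$.*

*Proof.* Let $w,y,\lambda,r$ be the data of the solve. Put $\epsilon=\epsilon_k$, $\kappa=\sqrt\lambda$ and $\nu=\|F(z)\|+\epsilon^{2m}$. In this proof, $C$ denotes constants independent of $T$ and $k$.

By Lemma 4.2(1) and (2.1),
$$\|z-x_k\|_\ell\le T^\ell\|z-x_k\|\le C_0\epsilon^{3/4}.$$
Hence $\|z-x^*\|_\ell\le b$, and $w,y\in B$ as in Lemma 4.2. Since $\kappa\ge(\mu\epsilon)^{1/2}$ and $\epsilon$ is small, (2.4) and Lemma 4.2(1) also give
$$\|z-w\|\le2\kappa,\qquad T^\ell\nu\le T^\ell\big(2\epsilon+L_2\|z-x_k\|\big)\le C\epsilon^{3/4}\le\kappa .$$

Let $u=\bar z-z$, with $\bar z$ from (EB$_s$). In case (i) we have $M_s(z)\le T^s\epsilon^{2m}\le T^s\nu$. So (4.1) and (2.1) yield
$$\|u\|\le c_sT^\ell\nu\le c_s\kappa,\qquad\|u-P_Tu\|\le c_sT^\ell\epsilon^{2m}.$$
These bounds are immediate in case (ii). By (4.3), $c_s\kappa\le b$ for small $\epsilon$. Thus $\bar z\in B$, and
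$$\|F(z)+J(z)u\|\le L_1\|u\|^2.\tag{4.4}$$

We use $P_Tu$ as a trial vector in (2.2). From the decomposition
$$r+J(w)P_Tu=[r-F(z)]+[F(z)+J(z)u]+[J(w)-J(z)]u-J(w)(u-P_Tu)$$
and (4.2), we get
$$\begin{aligned}\varphi_T(r)&\le L_1\mathcal N(z)+L_1\|u\|^2+(2L_1+1)\kappa\|u\|+L_2\|u-P_Tu\|\\&\le L_1\mathcal N(z)+CT^\ell(\kappa\nu+\epsilon^{2m}).\end{aligned}$$
Moreover $\kappa\nu\le\kappa\|r\|+L_1\mathcal N(z)+\epsilon^{2m}$, by (4.2) and $\kappa\le1$. Therefore
$$\varphi_T(r)\le CT^\ell\big(\kappa\|r\|+\mathcal N(z)+\epsilon^{2m}\big).$$
Choose $T_*\ge1$ with $T_*^{a-\ell}\ge C$. Then $\theta=T$ satisfies (2.3). □

The equation $F(\bar z)=0$ was used only to obtain (4.4). Consequently, Lemma 4.4 and Theorem 4.6 remain valid if the requirement $\bar x\in X^*$ in (EB$_s$) is replaced by
$$F(x)+J(x)(\bar x-x)=0.\tag{4.5}$$

**Lemma 4.4.** *Let $0<\eta\le1/4$, $\tau=\eta/c_1$ and $s\ge s_0/\eta$, and let (EB$_s$) hold. Suppose that $\epsilon_k$ is small and*
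$$\|x_k-x^*\|_\ell\le b/2,\qquad M_s(x_k)\le\epsilon_k^{-\tau s/2}.\tag{4.6}$$
*Then iteration $k$ is successful, its levels are at most $\epsilon_k^{-\tau}$, and*
$$\epsilon_{k+1}\le\epsilon_k^{2-\eta}\beta_k^{m-1}\le\epsilon_k^{m+1-\eta}\le\epsilon_k^{11/4},\qquad\Delta_{k+1}\le\beta_k^{1-\eta},\tag{4.7}$$
$$M_s(x_{k+1})\le\epsilon_k^{-\tau s},\qquad\|x_{k+1}-x_k\|_t\le\epsilon_k^{1-\eta-(t-\ell)\tau}\quad(t\ge0).\tag{4.8}$$

*Proof.* Write $\epsilon=\epsilon_k$. Let $z^i$ be the point reached after $i$ solves, so that $z^0=x_k$. Put $\tau_i=\frac\tau2(1+i/p)$, and let $T_i$ be the largest power of two not exceeding $\epsilon^{-\tau_i}$.

We claim that the first $i$ levels are at most $T_i$ and that $M_s(z^i)\le\epsilon^{-\tau_is}$. For $i=0$ this follows from (4.6). Suppose that it holds for $i$ and that another solve follows. Since $s\tau/(2p)\ge2m+1$, for small $\epsilon$ we have
$$T_{i+1}^{-s}M_s(z^i)\le2^s\epsilon^{s\tau/(2p)}\le\epsilon^{2m},\qquad T_{i+1}\ge\tfrac12\epsilon^{-\tau/2}\ge T_*,\qquad T_{i+1}^{c_1}\le\epsilon^{-1/4}.$$
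By Lemma 4.3(i), the next level is at most $T_{i+1}$. By Lemma 4.2(1), the step has length at most $1/2$. Hence (2.1) gives
$$M_s(z^{i+1})\le\epsilon^{-\tau_is}+\tfrac12\epsilon^{-\tau_{i+1}s}\le\epsilon^{-\tau_{i+1}s}.$$
This proves the claim.

Now apply Lemma 4.2 with $T=\epsilon^{-\tau}$. For small $\epsilon$ we have $C_0T^{c_0+\ell}\le T^{c_1}=\epsilon^{-\eta}$. Thus $\|F(y_m)\|\le\epsilon^{2-\eta}\beta_k^{m-1}\le\epsilon/2$, and $x_{k+1}=y_m$. Also $\Delta_{k+1}\le\epsilon^{-\eta}\beta_k\le\beta_k^{1-\eta}$, because $\beta_k\le\epsilon$. This gives (4.7). The claim, Lemma 4.2(1) and (2.1) give (4.8). □

### 4.3 Convergence order of Algorithm 2.1

We first solve the recurrence (4.7).

**Lemma 4.5.** *Let $0<\eta\le1/4$. If $\epsilon_{k_1}$ is small and (4.7) holds for all $k\ge k_1$, then*
$$|\log\epsilon_{k_1+j}|\ge\tfrac23\big((1-\eta)\rho_m\big)^j\,|\log\epsilon_{k_1}|,\qquad j\ge0.$$

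*Proof.* Write $\rho=\rho_m$ and $\chi=\rho/(\rho-1)$. Since $\rho^2-(m+2)\rho+2=0$ and $3<\rho<m+2$, we have
$$\rho=2+(m-1)\chi,\qquad\chi\rho=\rho+\chi<m+4,\qquad\chi<3/2 .$$
Suppose that
$$\epsilon_k\le A,\qquad\beta_k\le A^\chi\tag{4.9}$$
for some $A\in(0,1)$. By (4.3), this holds for $k=k_1$ with $A=\epsilon_{k_1}^{2/3}$. It suffices to prove (4.9) for $k+1$ with $A_+=A^{(1-\eta)\rho}$.

By (4.7), $\epsilon_{k+1}\le A^{\rho-\eta}\le A_+$. Also $\Delta_{k+1}\le\epsilon_k^{3/4}\le\sqrt{\lambda_k}$, so the first condition in (2.4) holds at iteration $k+1$. If the second fails, then
$$\beta_{k+1}=\epsilon_{k+1}<A^{m+4}\le A_+^\chi .$$
If it holds, we use $\epsilon_k^{3/2}\le\beta_k\le\beta_k^{1-\eta}$ to get
$$\beta_{k+1}\le\max\big\{\epsilon_{k+1}\beta_k^{1-\eta},\ \epsilon_{k+1}^{3/2}\big\}\le\max\big\{A^{(1-\eta)(\rho+\chi)},\ A_+^{3/2}\big\}=A_+^\chi .\qquad\square$$

We can now prove the main result.

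**Theorem 4.6.** *Let Assumption 4.1 hold, and let (EB$_s$) hold for some $s\ge4s_0$. For every $R>0$ there is $b_0>0$, depending only on $R$, $m$, $a$, $\mu$, $\bar\mu$, $L_1$, $L_2$, $b$, $\ell$, $s$, $c_s$ and $\|x^*\|_s$, with the following property. If some iterate satisfies*
$$\|x_{k_0}\|_s\le R,\qquad\|x_{k_0}-x^*\|\le b_0,$$
*then all iterations from $k_0$ on are successful. Either the algorithm stops at a solution, or $\{x_k\}$ converges to some $x_\infty\in X^*$ and the following statements hold.*

*(1) With $\eta=s_0/s$, we have for all $k\ge k_0$*
$$\|x_k-x_\infty\|\le2\epsilon_k^{1-\eta},\qquad\epsilon_{k+1}\le\epsilon_k^{m+1-\eta},\qquad|\log\epsilon_k|\ge\tfrac23\big((1-\eta)\rho_m\big)^{k-k_0}|\log\epsilon_{k_0}|.$$

*(2) Suppose in addition that $F$ satisfies a tame error bound with loss $\ell$ and that $\|x_0\|_t<\infty$ for all $t$. Then $\{\epsilon_k\}$ and each sequence $\{\|x_k-x_\infty\|_t\}$, $t\ge0$, have R-order at least $\rho_m$ and Q-order at least $m+1$. The largest level in iteration $k$ is $\epsilon_k^{-o(1)}$.*

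*Proof.* (1) Put $\tau=\eta/c_1$. We have $\epsilon_{k_0}\le L_2b_0$, and (2.1) gives
$$\|x_{k_0}-x^*\|_\ell\le b_0^{1-\ell/s}\big(R+\|x^*\|_s\big)^{\ell/s}.$$
So for small $b_0$, the residual $\epsilon_{k_0}$ is small, $\|x_{k_0}-x^*\|_\ell\le b/4$, and (4.6) holds at $k_0$.

Suppose that (4.6) holds at $k_0,\dots,k$ and that $\epsilon_{k+1}>0$. By Lemma 4.4,
$$\|x_{k+1}-x^*\|_\ell\le\frac b4+\sum_{j=k_0}^k\epsilon_j^{3/4}\le\frac b4+2\epsilon_{k_0}^{3/4}\le\frac b2,\qquad M_s(x_{k+1})\le\epsilon_k^{-\tau s}\le\epsilon_{k+1}^{-4\tau s/11}.$$
Hence (4.6) holds at $k+1$. Lemma 4.4 therefore applies to every iteration from $k_0$ on, and the algorithm can stop only at a solution.

If it does not stop, (4.7) and (4.8) show that $\{x_k\}$ converges to some $x_\infty\in X^*$, with $\|x_k-x_\infty\|\le\sum_{j\ge k}\epsilon_j^{1-\eta}\le2\epsilon_k^{1-\eta}$. The other two estimates are (4.7) and Lemma 4.5.

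(2) Call $\eta\in(0,1/4]$ *admissible* if, for some smoothness index, the hypotheses of Lemma 4.4 hold with this $\eta$ for all large $k$. By part (1), $s_0/s$ is admissible. We show that $3\eta/4$ is admissible whenever $\eta$ is.

Put $\tau=\eta/c_1$, and choose $s'\ge4s_0/(3\eta)$ for which (EB$_{s'}$) holds. Every step of the algorithm lies in some $V_\theta$, so every iterate has finite norm $\|\cdot\|_{s'}$. By (4.8), $\|x_{j+1}-x_j\|_{s'}\le\epsilon_j^{3/4-\tau s'}$ for large $j$. Since $\{\epsilon_j\}$ decreases and $\sum_j\epsilon_j^{3/4}<\infty$, this gives
$$M_{s'}(x_{k+1})=O\big(\epsilon_k^{-\tau s'}\big)=O\big(\epsilon_{k+1}^{-4\tau s'/11}\big).$$
As $4/11<3/8$, condition (4.6) holds for all large $k$ with $(3\tau/4,s')$ in place of $(\tau,s)$. Thus $3\eta/4$ is admissible.

It follows that arbitrarily small $\eta$ are admissible. Lemmas 4.4 and 4.5 now give the assertions on the levels and on $\{\epsilon_k\}$.

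Finally, fix $t\ge0$. For small admissible $\eta$ and large $k$, (4.7) and (4.8) give
$$\epsilon_k/L_2\le\|x_k-x_\infty\|\le\|x_k-x_\infty\|_t\le2\epsilon_k^{1-\eta-t\eta/c_1}.$$
Hence $\log\|x_k-x_\infty\|_t/\log\epsilon_k\to1$, and both orders carry over to the iterates. □

In the finite-dimensional setting of [10], we obtain the following result for any choice of weights and any $a>0$.

**Corollary 4.7.** *Let $n<\infty$. Suppose that Algorithm 2.1 generates an infinite sequence with an accumulation point $x^*\in X^*$, near which $J$ is Lipschitz continuous and (1.2) holds. Then $x_k\to x^*$ with R-order at least $\rho_m$, and*
$$\|x_{k+1}-x^*\|=O\big(\|x_k-x^*\|^{m+1}\big).$$
*For $m=2$, the convergence is cubic and the R-order is at least $2+\sqrt2$.*

*Proof.* Take $\ell=0$, a small $b$, and a nearest solution $\bar x$. Then $\|\bar x-x\|\le\|F(x)\|/c$ and $\|\bar x-x\|_s\le\omega_n^sb$, so (EB$_s$) holds for every $s>0$. All the norms are equivalent, so Theorem 4.6(2) applies, with $x_\infty=x^*$.

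Fix a power of two $T\ge\max\{T_*,\omega_n\}$. By Lemma 4.3(ii) and induction over the solves, all levels are at most $T$ for large $k$. Lemma 4.2 then gives $\epsilon_{k+1}=O(\epsilon_k^{m+1})$ and $\|x_{k+1}-x_k\|=O(\epsilon_k)$. Hence $\|x_{k+1}-x^*\|=O(\epsilon_{k+1})$. Since $\epsilon_k\le L_2\|x_k-x^*\|$, the result follows. □

## 5 Examples

This section gives three problems to which Theorem 4.6 applies. The first also shows that the usual LM methods lose their fast convergence under a tame error bound.

### 5.1 A linear problem

Let $2\le n\le\infty$, $\mathcal Y=\mathcal X$, $\omega_j=2^{j-1}$ and $F(x)=Ax$, where
$$(Ax)(1)=\sum_{j\ge1}\frac{x(j)}j,\qquad(Ax)(j)=2^{1-j}x(j)\quad(j\ge2).$$
Then $\|A\|\le2$ and $X^*=\{0\}$.

Let $e_j$ be the coordinate vectors, let $x'=x-x(1)e_1$, and put $E=\|Ax\|^{1-1/s}\|x\|_s^{1/s}$ for $s>1$. Hölder's inequality gives $\|x'\|\le E$. Moreover $\|Ax\|\le2E$ and $|x(1)|\le\|Ax\|+\|x'\|$, so $\|x\|\le4E$. Thus (EB$_s$) holds with $\ell=1$ and $c_s=4$ for all $s>1$ and all $n$.

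Put $G_\lambda=\lambda(A^TA+\lambda I)^{-1}$. On this problem, each untruncated LM step, approximate LM step or correction step multiplies the current point by $G_\lambda$. In particular, the method of [10] gives $x_{k+1}=G_{\lambda_k}^3x_k$, where $\lambda_k\ge\mu\epsilon_k^2$ if $\epsilon_k\le1$.

**Proposition 5.1.** *Let $x_0=te_1$ with $0<t\le1$. Suppose that each $x_{k+1}$ arises from $x_k$ by at most $q$ multiplications with operators $G_\lambda$, each with $\lambda\ge\mu\epsilon_k^2$. Then there is an integer $K$, depending only on $t$, $\mu$ and $q$, such that*
$$\|x_k\|\ge\frac{t}{4K(k+1)^2}\qquad\text{whenever }K(k+1)^2\le n .$$

*Proof.* The operator $G_\lambda$ increases neither $\|x\|$ nor $\|Ax\|$, and $x-G_\lambda x=A^T(AA^T+\lambda I)^{-1}Ax$. Hence, for $k\ge1$,
$$x_k=x_0-A^Tv_k\qquad\text{with}\qquad\|v_k\|\le\frac{qk}{\mu\epsilon_{k-1}}.$$
Choose $K\ge64$ so that $2^{K(2k+1)}\ge8qK^2(k+1)^5/(\mu t^2)$ for all $k\ge1$. Put $j_k=K(k+1)^2$. We prove the assertion by induction, together with the bound $\epsilon_k\ge t2^{-j_k}/(2j_k)$. Both are clear for $k=0$.

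Let $k\ge1$ and $j=j_k\le n$. The induction hypothesis and the choice of $K$ give $2^{1-j}\|v_k\|\le t/(2j)$. Since $A(e_j-e_1/j)=2^{1-j}e_j$, we have
$$\Big|x_k(j)-\frac{x_k(1)}j\Big|=\Big|\frac tj+2^{1-j}v_k(j)\Big|\ge\frac t{2j}.$$
So $|x_k(j)|\ge t/(4j)$ or $|x_k(1)|\ge t/4$. In both cases $\|x_k\|\ge t/(4j)$.

In the first case, $\epsilon_k\ge2^{1-j}|x_k(j)|\ge t2^{-j}/(2j)$. In the second,
$$\frac t4\le|x_k(1)|\le\epsilon_k+\sum_{i=2}^j2^{i-1}\epsilon_k+\|x_k\|\Big(\sum_{i>j}i^{-2}\Big)^{1/2}\le2^j\epsilon_k+\frac t8,$$
which also implies the required bound on $\epsilon_k$. □

For $n=\infty$, these methods therefore converge at best sublinearly from $te_1$. For small $t$, Algorithm 2.1 with $a=2$ has R-order at least $\rho_m$ from the same point.

For finite $n$ and fixed small $t$, they need at least $\sqrt{n/K}-1$ iterations to bring the error below $t/(4n)$. By Theorem 4.6(1), Algorithm 2.1 needs $O(\log\log n)$.

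### 5.2 A problem with small divisors

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $g\in C^\infty(\mathbb T)$ be positive. Suppose that $\alpha\in\mathbb R$ satisfies $|e^{ij\alpha}-1|\ge\gamma|j|^{-\ell}$ for some $\gamma>0$ and all integers $j\ne0$. Consider the continuous quadratic map
$$F(u,c)=u(\cdot+\alpha)-c\,g\,u,\qquad F:H^1(\mathbb T)\times\mathbb R\to H^1(\mathbb T).$$
We use normalized Fourier coordinates, with weight $\max\{1,|j|\}$ at frequency $j$ and weight 1 for $c$.

Let $[\,\cdot\,]$ denote the mean. Fourier series give a smooth $\psi$ with $\psi(\cdot+\alpha)-\psi=\log g-[\log g]$. Put $u^*=e^\psi$ and $c^*=e^{-[\log g]}$. Then $(tu^*,c^*)$ is a solution for every $t\in\mathbb R$.

For $(u,c)$ near $(u^*,c^*)$, put $v=u/u^*$. Then
$$\frac{F(u,c)}{u^*(\cdot+\alpha)}=v(\cdot+\alpha)-\frac c{c^*}\,v .$$
Taking means gives $|c-c^*|\le C\|F\|$. It follows that $\|v(\cdot+\alpha)-v\|_{H^1}\le C\|F\|$, and hence $\|v-[v]\|_{H^{1-\ell}}\le C\|F\|$. In particular, there are no other solutions nearby. Interpolation between $H^{1-\ell}$ and $H^{1+s-\ell}$ proves (EB$_s$) for all $s>\ell$, with $\bar x=([v]u^*,c^*)$.

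Now take $c=c^*$ and $v=1+t\cos(j\,\cdot)/j$ for a fixed small $t>0$. Let $j\to\infty$ along a sequence with $e^{ij\alpha}\to1$. The residual tends to zero, while the distance to $X^*$ stays bounded away from zero. So neither (1.2) nor any Hölderian error bound holds.

### 5.3 Isometric immersions

Let $\sigma>d/2$ be an integer, and let $(g_{ij})$ be a smooth metric on $\mathbb T^d$. For $u:\mathbb T^d\to\mathbb R^N$ put
$$F(u)=(\partial_iu\cdot\partial_ju-g_{ij})_{i\le j},\qquad F:H^{\sigma+1}\to H^\sigma,$$
again with Fourier coordinates and frequency weights. Let $u^*$ be a smooth solution whose first and second partial derivatives are linearly independent at every point.

Let $u$ be close to $u^*$ in $H^{\sigma+3}$. Following Nash [16], let $h$ be the pointwise least-norm solution of
$$h\cdot\partial_iu=0,\qquad2h\cdot\partial_i\partial_ju=F_{ij}(u).$$
Differentiating the first equations shows that $F(u)+J(u)h=0$.

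We use Moser's inequality [15]: if $\Phi$ is smooth, $r\ge0$ is an integer, and $v$ takes values in a fixed compact subset of the domain of $\Phi$, then $\|\Phi(v)\|_{H^r}\le C(1+\|v\|_{H^r})$. Together with the algebra property of $H^{\sigma+1}$, it gives, for integers $s>2$,
$$\|h\|\le C\|F(u)\|_{H^{\sigma+2}},\qquad\|F(u)\|_{H^{\sigma+s}}+\|h\|_{s-2}\le CM_s(u).$$
By interpolation, $\bar x=u+h$ satisfies (4.1) with $\ell=2$, as well as (4.5). Hence Theorem 4.6 applies with any $a>2$. Nash's formula enters only in this verification, and the algorithm does not use it.

## 6 Conclusions

We have given an LM method that, near a solution, uses one Jacobian, one factorization and $m\ge2$ function values per iteration. Under a locally Lipschitz Jacobian and a tame error bound, it has R-order at least $\rho_m>m+1$ from smooth starting points close to a solution. For $m=2$, this raises the order 3 to the R-order $2+\sqrt2$ and weakens the local error bound condition. The method needs an upper bound for the loss of derivatives. The smoothness threshold $s_0$ is large and has not been optimized, and we have not tested the method numerically.
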